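# ASYMPTOTIC DOMINATION OF THE EMPIRICAL DISTRIBUTION FUNCTION IN ALL REALIZED INTEGRATED CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of a distribution function $F$ can have smaller mean error than the empirical distribution function, but the advantage need not appear in the sample at hand. We construct a data-driven kernel-type estimator, itself a distribution function, for which it does. With probability tending to one, uniformly over all continuous $F$, its realized error is no larger than that of the empirical distribution function in all convex losses integrated with respect to $dF$ at once. This covers every $L^p(dF)$ norm and the Kolmogorov distance. Suppose further that the density is positive on its supporting interval, is Hölder of unknown order $s>1/2$ and satisfies mild tail conditions. Then all these norms are reduced by a fraction at least $n^{-1/(2s+1)}$ divided by a power of $\log n$. Apart from the logarithm, this order cannot be improved uniformly over such a class, even for integrated squared error alone.

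*Key words and phrases:* Nonparametric distribution function estimator, integrated squared error, majorization, adaptive bandwidth, Brownian local time.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent observations with a common continuous distribution function (d.f.) $F$, and write $F_n$ for their empirical d.f. A kernel-type estimator $\hat F_n$ is the convolution of $F_n$ with a kernel of bandwidth $h$. The integrated squared error of an estimate $G$ is

$$\mathrm{ISE}(G)=\int (G-F)^2\,dF .$$

On the average, smoothing is known to pay. Reiss (1981) and Falk (1983) showed that $F_n$ has unbounded deficiency relative to suitable kernel-type estimators, and Swanepoel (1988) expanded the mean of $\mathrm{ISE}(\hat F_n)$. Golubev and Levit (1996) found the second order minimax risk. For densities of smoothness $s$, the best relative gain in mean is of order $n^{-1/(2s+1)}$. See Read (1972) and Brown (1988) for related inadmissibility results.

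Shirahata and Chu (1992) asked whether the gain is present in the error actually committed. For a probability kernel and $h$ of order $n^{-1/3}$, they found that the leading term of $n\{\mathrm{ISE}(\hat F_n)-\mathrm{ISE}(F_n)\}$ is a centred normal variable of order $n^{-1/6}$. The mean gain is only of order $n^{-1/3}$, so smoothing wins about half of the time. They concluded that $F_n$ suffices if the estimate has to be a d.f. For higher order kernels, their remainder has the same order as the gain and the comparison is left undecided. Their refined expansion for the uniform kernel does yield a realized gain when $h=o(n^{-1/2})$, but only of relative order $h$. Tenreiro (2003) studied the ISE with data-driven bandwidths.

The underlying question is whether a statistician can smooth and be confident of being closer to $F$. A convincing answer should not depend on one choice of loss, or on smoothness that cannot be checked. We therefore use the following comparison.

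Let $\Phi$ be the set of convex functions $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=0$. Let $Q_n$ be the set of weights $q:[0,1]\to[1/\log n,\log n]$ with Lipschitz constant at most $\log n$. It contains any fixed positive Lipschitz weight when $n$ is large. For $0\le\gamma<1$, we say that a d.f. $G$ *dominates $F_n$ with margin $\gamma$* if

$$\int\varphi(G-F)\,q(F)\,dF\le\int\varphi\{(1-\gamma)(F_n-F)\}\,q(F)\,dF\quad\text{for all }\varphi\in\Phi,\ q\in Q_n. \tag{1.1}$$

No expectation is taken in (1.1). By the Hardy–Littlewood–Pólya principle (Bennett and Sharpley (1988), Chapter 2), it implies

$$\|G-F\|\le(1-\gamma)\|F_n-F\|$$

for every rearrangement-invariant Banach function norm on $(\mathbb R,dF)$. Examples are $\mathrm{ISE}^{1/2}$, all $L^p(dF)$ norms and the Kolmogorov distance.

We use a sequence of kernels $v=v_n$ which, for large $n$, satisfies

**(A)** $v$ is twice continuously differentiable and vanishes outside $[-1,1]$. Also $|v|,|v'|,|v''|\le\log n$, $\int v=1$, and $\int t^jv(t)\,dt=0$ for $1\le j\le m_n$, where $m_n\to\infty$.

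To obtain such a sequence, fix one kernel of each order and let the order grow slowly enough. For the size of the margin, and only there, we assume

**(B)** $F$ has a density $f$ that is positive on an open interval and zero elsewhere. For constants $s>1/2$ and $M\ge1$, and every $0<t\le1/4$,

$$|x|\le t^{-M},\qquad f(x)\ge t^{M},\qquad \|f\|_{C^s}\le t^{-M}\qquad\text{on }[F^{-1}(t),F^{-1}(1-t)].$$

Here $\|f\|_{C^s}$ is the sum of the supremum norms of $f,\ldots,f^{(k)}$ and the Hölder constant of order $s-k$ of $f^{(k)}$, where $k=\lceil s\rceil-1$. The normal, Cauchy, gamma and beta laws satisfy (B) for every $s$, with suitable $M$.

We construct a d.f. $\tilde F_n$ and a statistic $\hat\gamma_n\ge0$, neither of which uses $s$ or $M$, and prove three results.

1. With probability tending to one uniformly over all continuous $F$, $\tilde F_n$ dominates $F_n$ with margin $\hat\gamma_n$.
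2. Under (B), $\hat\gamma_n\ge n^{-1/(2s+1)}(\log n)^{-C}$ with probability tending to one, where $C$ does not depend on $s$ or $F$.
3. For a large constant $K$ and large $n$, no estimator reduces ISE by the fraction $Kn^{-1/(2s+1)}$ with probability bounded below by more than $2/3$ throughout the class (B).

Thus, up to a logarithm, the best gain in mean squared error can be obtained in the observed sample, in all these losses together, and by a d.f.

The closest earlier comparison of realized errors known to us, apart from those above, is the lemma of Marshall (1970). It states that the least concave majorant of $F_n$ has no larger Kolmogorov error than $F_n$ when $F$ is concave. Dümbgen *et al.* (2007) gave a version for convex densities with a constant larger than one. The idea of certifying a realized improvement from the same data, and otherwise keeping the standard estimate, was developed by Trippe *et al.* (2024), chiefly for Gaussian models and squared error.

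Our proof treats one level $a$ of the error at a time. By Jensen's inequality, a moving average gains wherever the error crosses $a$. It may lose where $F$ is irregular, and the data bound only the total mass of such places. The main step uses the local times of the Brownian bridge to show that a fixed set of small mass accounts for a small share of the visits to every level, including levels near the maximum.

Section 2 contains the construction, the lemmas and the theorems. The lemmas are proved in Section 3.

## 2. Realized error of kernel-type estimator $\tilde F_n(x)$

Let $\ell$ be the smallest power of 2 with $\ell\ge\log n$, and put

$$\varepsilon=1/\log\ell,\qquad\delta=\varepsilon^{1/4},\qquad\lambda=\ell^{\kappa},\qquad d(x,y)=(|x-y|+1/n)^{1/2}.$$

Here $\kappa\ge1$ is a sufficiently large absolute constant. We write $u\lesssim w$ if $u\le\ell^Cw$ for all large $n$, where $C$ is an absolute constant that does not depend on $\kappa$. The threshold for $n$ does not depend on $F$. Such a factor $\ell^C$ is beaten by a given positive power of $\lambda$ once $\kappa$ is large, and only finitely many requirements of this kind occur. Lebesgue measure is denoted by $|\cdot|$ and oscillation by osc.

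A *candidate* is a pair $(S,h)$. The interval $S=[x_-,x_+)$ has its endpoints in $\ell^{-1}\mathbb Z\cap[-\ell,\ell]$, and $h$ is an integer power of 2 with

$$\lambda n^{-1/2}\le h\le\lambda^{-12}. \tag{2.1}$$

The number of candidates is $\lesssim1$. Put $H=\lambda h$, and let $S_1$ and $S_2$ be the closed $H$- and $2H$-neighbourhoods of $S$. Define the operators

$$Ug(x)=\frac1{2h}\int_{x-h}^{x+h}g(y)\,dy,\qquad Vg(x)=\int v(t)g(x-Ht)\,dt,$$

and the statistics

$$\hat F_n=VF_n+U(F_n-VF_n),\qquad \hat f=(VF_n)',\qquad R=\sqrt n(F_n-VF_n).$$

So $\hat F_n$ is a kernel-type estimator, obtained by the familiar device of smoothing the residual from a pilot estimate. Split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, with empirical d.f.'s $F^{(1)}$ and $F^{(2)}$. Put $R_i=\sqrt n(F^{(i)}-VF^{(i)})$. The candidate is *accepted* if it passes four checks:

**(C1)** $F_n(x_+)-F_n(x_-)\ge1-\varepsilon$.

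**(C2)** $1/\ell\le\hat f\le\ell$ and $|\hat f'|\le\lambda^{-1}h^{-1/2}$ on $S_2$.

**(C3)** $|R(x)|\le\ell^3H^{1/2}$ and $|R(x)-R(y)|\le\ell^3d(x,y)$ for $x,y\in S_2$.

**(C4)** $T\equiv\int_{S_1}R_1R_2\,dx\le h\lambda^{-4}$.

If no candidate is accepted, put $\tilde F_n=F_n$ and $\hat\gamma_n=0$. Otherwise take an accepted candidate with the largest $h$, breaking ties by a fixed rule, and put $\hat\gamma_n=h/\lambda$ and

$$\tilde F_n(x)=\begin{cases}\operatorname{median}\{F_n(x_-),\hat F_n(x),F_n(x_+)\},&x\in S,\\ F_n(x),&x\notin S.\end{cases}$$

Taking the largest admissible bandwidth is in the spirit of Lepskii (1990). The statistic $T$ is a split-sample estimate of the integrated squared bias of the pilot. Robins and van der Vaart (2006) use estimates of quadratic functionals in a similar way for confidence sets.

*Remark 1.* The estimator $\tilde F_n$ is a d.f. for every sample. Indeed, (2.1) gives $nh\ge\lambda^{14}$, so (C2) and (C3) imply, on $S_1$,

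$$\sqrt n\,|\hat F_n-F_n|=|UR-R|\le\ell^3(2h)^{1/2},\qquad \hat F_n'\ge\frac1\ell-\frac{\ell^3}{(nh)^{1/2}}\ge\frac1{2\ell}\quad\text{a.e.} \tag{2.2}$$

Hence $\hat F_n$ is continuous and increasing on $S_1$. By (2.2), $\tilde F_n=\hat F_n$ on $[x_-+h,x_+-h]$. On all of $S$, $\tilde F_n$ lies between $\hat F_n$ and $F_n$.

We now normalize the errors. Put

$$e=\sqrt n(F_n-F),\qquad \hat e=\sqrt n(\hat F_n-F),\qquad \tilde e=\sqrt n(\tilde F_n-F),$$

$$z=\sqrt n(VF_n-F),\qquad r=\sqrt n(F-VF).$$

For a given candidate, $r$ is not random, and

$$z=e-R=Ve-r,\qquad \hat e=e-(1-U)R=Ue+(1-U)z. \tag{2.3}$$

Almost surely $e=\alpha\circ F$, where $\alpha$ is the uniform empirical process of the $F(X_i)$. Likewise $\sqrt n(F^{(1)}-F)=\alpha_1\circ F$. The first two lemmas concern only these processes, whose laws do not depend on $F$.

**LEMMA 2.1.** *With probability tending to one, the following hold.*

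(a) $|\alpha|\le\ell$, *and the increments of $\alpha$ and $\alpha_1$ between any $t$ and $t'$ are at most $\ell^{3/2}d(t,t')$ in absolute value.*

(b) *On every interval of length $\tau\ge n^{-1/2}$, the oscillation of $\alpha$ is at least $\tau^{1/2}/\ell$.*

(c) $|\alpha|\le\delta$ *outside $(3\varepsilon,1-3\varepsilon)$, and each of $\{\alpha>2\delta\}$ and $\{\alpha<-2\delta\}$ has measure at least $1/\ell$.*

Let $D(a,\eta)$ be the largest $k$ for which there are $3\varepsilon\le t_0<\cdots<t_k\le1-3\varepsilon$ with $\alpha(t_i)-a$ alternately $\ge\eta$ and $\le-\eta$, in either order. Put $D(a,\eta)=0$ if there are no such points.

**LEMMA 2.2.** *There is an event $\Omega'$, with probability tending to one, that has the following property. Let $\eta\in[n^{-1/4},1/2]$, $p\in(0,1]$ and a Borel set $\Gamma\subset[0,1]$ with $|\Gamma|\le p$ be nonrandom. On $\Omega'$, outside an event of probability $\lesssim p^{1/2}+1/n$, we have simultaneously for all $a\ge0$*

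$$|\{t:\alpha(t)>a-2\eta\}|\lesssim\eta\,\{D(a,\eta)+1\}, \tag{2.4}$$

$$|\{t\in\Gamma:|\alpha(t)-a|\le2\eta\}|\lesssim p^{1/4}\eta^2\{D(a,\eta)+1\}. \tag{2.5}$$

*The same holds for $-\alpha$.*

Next we record what the checks imply for an arbitrary continuous $F$.

**LEMMA 2.3.** *Assume* (A). *There is an event $\Omega$, contained in the event of Lemma 2.1, whose probability tends to one uniformly in $F$. On $\Omega$, every candidate satisfying* (C2) *and* (C3) *has the following properties.*

(a) *For intervals $J\subset S_2$, the mass $F(J)$ is $\lesssim|J|+1/n$. If $|J|\ge h$, it is at least $|J|/(2\ell)$.*

(b) *The increments of $e$ and $z$ on $S_2$ are $\lesssim d(x,y)$, and $|(Ve)'|\lesssim H^{-1/2}$ on $S_1$.*

(c) $U|e-a|\gtrsim h^{1/2}$ *on $S$, for every real $a$.*

(d) $|T-\int_{S_1}r^2\,dx|\le h\lambda^{-4}/2$.

Divide $S$ into *cells* $I=[jh,(j+1)h)$, and let $I^*$ be the closed $2h$-neighbourhood of $I$. Call $I$ *bad* if $\sup_{I^*}|r|>(h/\lambda)^{1/2}$, and *good* otherwise. Let $\Gamma\subset[0,1]$ be the image under $F$ of the union of the bad cells. For a given candidate, $\Gamma$ is not random.

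**LEMMA 2.4.** *On $\Omega$, every accepted candidate has $|\Gamma|\le1/\lambda$, and $\operatorname{osc}_{I^*}z\lesssim(h/\lambda)^{1/2}$ for each of its good cells.*

By (2.2) and Lemma 2.3, we can fix an absolute constant $C_0$ with the following property. With $\eta=\ell^{C_0}h^{1/2}$ and $\rho=\ell^{-C_0}h^{1/2}$, the selected candidate satisfies on $\Omega$

$$\operatorname{osc}_{I^*}e\le\eta/4\ \text{ for all cells},\qquad |\tilde e-e|\le|\hat e-e|\le\eta/4\ \text{ and }\ U|e-a|\ge\rho\ \text{ on }S. \tag{2.6}$$

For large $\kappa$ and $n$ we also have $n^{-1/4}\le\eta\le\delta/2\le 1/2$. Given a level $a\ge0$, define:

- $N$, the number of cells containing a point where $|Ue-a|\le\rho/2$;
- $N'$, the number of bad cells containing a point where $|e-a|\le\eta$;
- $\mu=|\{t:\alpha(t)>a-2\eta\}|$.

**LEMMA 2.5.** *On $\Omega$, suppose that a candidate is selected. Let $a\ge0$, $\varphi(y)=(y-a)_+$, $q\in Q_n$ and $\gamma=h/\lambda$. Then, for an absolute constant $C$,*

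$$\int[\varphi\{(1-\gamma)e\}-\varphi(\tilde e)]\,q(F)\,dF\ \ge\ \ell^{-C}h^{3/2}N-\ell^{C}\Big\{h^{3/2}(\lambda^{-1/2}N+N')+\frac{h\mu}{\lambda}\Big\}. \tag{2.7}$$

*Moreover $D(a,\eta)\le N$. If $N=N'=0$, then $\tilde e\le a$ everywhere. The same statements hold for $-e$, $-\tilde e$ and $-\alpha$.*

These lemmas combine to give the main result.

**THEOREM 2.1.** *There is an absolute constant $\kappa_0$ such that, under* (A) *and for any fixed $\kappa\ge\kappa_0$,*

$$\inf_{F\ \mathrm{continuous}}P_F\{\tilde F_n\text{ dominates }F_n\text{ with margin }\hat\gamma_n\}\longrightarrow1 .$$

PROOF. Apply Lemma 2.2, with $p=1/\lambda$, to the pair $(\eta,\Gamma)$ of every candidate for which $|\Gamma|\le1/\lambda$. This collection of candidates is not random. The exceptional events have total probability $\lesssim\lambda^{-1/2}+1/n$, which tends to zero for large $\kappa$. We work on $\Omega\cap\Omega'$ outside these events.

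If no candidate is accepted, (1.1) is an equality. Otherwise the selected candidate belongs to the collection, by Lemma 2.4. Fix $a\ge0$. By (2.6), $|e-a|\le2\eta$ throughout each cell counted by $N'$, and such a cell has mass at least $h/(2\ell)$. Hence (2.4), (2.5) and $D(a,\eta)\le N$ give

$$\mu\lesssim h^{1/2}(N+1),\qquad N'\lesssim\lambda^{-1/4}(N+1).$$

If $N\ge1$, the right side of (2.7) is at least $h^{3/2}N(\ell^{-C}-\ell^{C'}\lambda^{-1/4})$ for an absolute $C'$. This is positive for large $\kappa$. If $N=0$, then $N'<1$, so $N'=0$ and $\varphi(\tilde e)=0$ everywhere. In both cases the left side of (2.7) is nonnegative.

The same argument applies to $(-y-a)_+$. Every $\varphi\in\Phi$ has the form

$$\varphi(y)=\int_{[0,\infty)}(y-a)_+\,\nu_+(da)+\int_{[0,\infty)}(-y-a)_+\,\nu_-(da)$$

for measures $\nu_\pm$, and $\Phi$ is invariant under rescaling of the argument. Integration over $a$ proves (1.1). □

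*Remark 2.* The margin $\hat\gamma_n$ is computed from the data. It is therefore an asymptotic lower confidence bound for the realized relative gain in every rearrangement-invariant norm, and its validity requires only the continuity of $F$.

It remains to see how large the margin is when $F$ is smooth.

**LEMMA 2.6.** *Assume* (A) *and* (B). *On $\Omega$, some candidate with $h\ge\frac12\lambda^{-5}n^{-1/(2s+1)}$ is accepted, provided that $n$ exceeds a threshold depending only on $s$, $M$, $\kappa$ and the kernels.*

Domination with a given margin implies domination with any smaller one. Since $\ell<2\log n$, Theorem 2.1 and Lemma 2.6 give

**THEOREM 2.2.** *Assume* (A), *and fix $\kappa\ge\kappa_0$, $s>1/2$ and $M\ge1$. With probability tending to one, uniformly over the d.f.'s satisfying* (B), *$\tilde F_n$ dominates $F_n$ with margin*

$$n^{-1/(2s+1)}(\log n)^{-7\kappa}.$$

*Remark 3.* The smoothness assumed by Shirahata and Chu (1992) corresponds to $s=1$. The margin is then $n^{-1/3}$ up to a logarithm, the order that the ordinary kernel estimator attains in mean. So under (B), the requirement that the estimate be a d.f. does not prevent a realized gain of nearly this order.

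Finally we show that the power of $n$ is optimal. Let $\mathcal G_s$ be the set of d.f.'s on $[0,1]$ with $\|f-1\|_{C^s}\le1/4$. They all satisfy (B) with $M=1$. Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The next lemma is a Bayes risk bound of the type used by Golubev and Levit (1996), arranged so that the posterior is log-concave.

**LEMMA 2.7.** *Let $s>1/2$ and $u=n^{-1/(2s+1)}$. There are densities $f_\theta$, affine in a finite-dimensional parameter $\theta$, and a log-concave prior density with the following properties. On the support of the prior, $F_\theta\in\mathcal G_s$ and $\sup_{[0,1]}|f_\theta-1|\le Cu^{1/2}$. The posterior mean $\bar F$ of $F_\theta$ satisfies $E\|F_n-\bar F\|_2^2\le Cu/n$. Here $C$ depends only on $s$.*

**THEOREM 2.3.** *For each $s>1/2$ there is a constant $K$ such that, for all large $n$ and every estimator $G_n$, whether or not it is a d.f.,*

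$$\inf_{F\in\mathcal G_s}P_F\{\mathrm{ISE}(G_n)\le(1-Kn^{-1/(2s+1)})\,\mathrm{ISE}(F_n)\}\le2/3 .$$

PROOF. Draw $F=F_\theta$ from the prior of Lemma 2.7. Put $g=G_n-F_n$ and $\beta=\sup_{[0,1]}|f-1|\le1/4$. We may assume $\|g\|_2<\infty$, since otherwise $\mathrm{ISE}(G_n)=\infty$. Then

$$\begin{aligned}\mathrm{ISE}(F_n)-\mathrm{ISE}(G_n)&\le-\tfrac34\|g\|_2^2-2\langle g,F_n-F\rangle+2\beta\|g\|_2\|F_n-F\|_2\\&\le2\langle g,F-\bar F\rangle+Z,\end{aligned}$$

where $Z=2\|F_n-\bar F\|_2^2+4\beta^2\|F_n-F\|_2^2$. By Lemma 2.7, $EZ\le C'u/n$.

The likelihood $\prod_if_\theta(X_i)$ is log-concave, and hence so is the posterior. Given the data, $\langle g,F-\bar F\rangle$ is therefore a centred log-concave variable. Such a variable is nonpositive with probability at least $\exp(-1)$, by Grünbaum's inequality (Lovász and Vempala (2007), Lemma 5.4).

The law of $n\,\mathrm{ISE}(F_n)$ does not depend on $F$, and its limit has no atom at zero. Choose $c>0$ with $P\{n\,\mathrm{ISE}(F_n)<c\}\le0.01$ for large $n$. By Markov's inequality, the prior average of the probability in the theorem is at most

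$$1-\exp(-1)+0.01+C'/(Kc).$$

This is less than $2/3$ for large $K$. □

*Remark 4.* The results are asymptotic. The thresholds were chosen to keep the proofs short, $\kappa_0$ is not evaluated, and (2.1) admits no candidate until $n$ is extremely large. We make no claim for moderate samples. We also leave open the case $s\le1/2$ and the logarithmic gap between Theorems 2.2 and 2.3.

## 3. Proofs of Lemmas

By Komlós *et al.* (1975), we may enlarge the probability space so that it carries a Brownian bridge $B$ with

$$\sup|\alpha-B|\le C\ell n^{-1/2} \tag{3.1}$$

with probability tending to one. By Lévy's modulus of continuity, also with probability tending to one,

$$|B|\le\ell/2,\qquad|B(t)-B(t')|\le\ell\,d(t,t')\quad\text{for all }t,t'. \tag{3.2}$$

On $0\le t\le1/2$, the laws of $B(t)$ and $B(1-t)$ have density at most $\sqrt2$ with respect to the law of a Brownian motion $W$. Probability bounds for $W$ thus transfer to either half of $B$. We call a probability *negligible* if it is at most $n^C\exp(-c\ell^2)$ for absolute $C,c>0$. A union of polynomially many such events has probability $o(1/n)$.

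PROOF OF LEMMA 2.1. Part (a) follows from (3.1), (3.2) and their analogues for the first half of the sample.

For (b), divide a dyadic interval of length $\tau'\in[n^{-1/2}/4,1/2]$ into $\ell^2$ equal parts. If $W$ has oscillation at most $4\sqrt{\tau'}/\ell$ on it, then all $\ell^2$ independent increments are within four standard deviations of zero. This has negligible probability. Every interval of length $\tau\ge n^{-1/2}$ contains such a dyadic interval with $\tau'\ge\tau/4$. Hence $B$ oscillates on it by at least $2\sqrt\tau/\ell$, and (3.1) gives (b).

For (c), the supremum of $|B|$ outside $(3\varepsilon,1-3\varepsilon)$ is $O_p(\varepsilon^{1/2})=o_p(\delta)$. As $\delta\to0$, $|\{\pm B>3\delta\}|$ tends to $|\{\pm B>0\}|$, which is positive almost surely. Now use (3.1). □

PROOF OF LEMMA 2.2.

(i) Let $L_t^b$ be the jointly continuous occupation density of $B$ on $[0,t]$. Put $L^b=L_1^b$ and $\tau(b)=|\{B\le b\}|$. We use two known facts.

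First, there is a standard Brownian excursion $Y$ such that

$$L^b=2Y(\tau(b))\quad\text{for all }b. \tag{3.3}$$

For the occupation density of an excursion, this is the identity of Jeulin (1985); see also Biane and Yor (1987) and Assaf *et al.* (2015). It carries over to $B$ because $B-\min B$, shifted cyclically to start at its minimum, is a standard excursion (Vervaat (1979)).

Second, $P(L^0>x)=\exp(-x^2/2)$; see Pitman (1999). The increments of $B$ are cyclically stationary, so for each fixed $t$,

$$P\{L^{B(t)}\le x\}=P\{L^0\le x\}\le x^2/2. \tag{3.4}$$

Let $\Omega'$ be the event that (3.1) and (3.2) hold together with

$$|Y(t)-Y(t')|\le\ell\,d(t,t'),\qquad Y(t)\ge t(1-t)/\ell,\qquad\tau(0)\ge1/\ell, \tag{3.5}$$

$$L^b_{1-3\varepsilon}-L^b_{3\varepsilon}\ge L^b/2, \tag{3.6}$$

for all $t,t',b$, and with the corresponding statements for $-B$.

We check that $P(\Omega')\to1$. The excursion has the law of the norm of a three-dimensional Brownian bridge. Lévy's modulus gives the first part of (3.5). Time inversion and transience give $\inf_{0<t<1} Y(t)/\{t(1-t)\}>0$ almost surely, and $\tau(0)>0$ almost surely.

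For (3.6), fix a path and $c>0$ with $\min B<-c$ and $\max B>c$. When $\varepsilon$ is small, the two end intervals carry no local time at levels $|b|\ge c$. For $|b|\le c$, the local time they carry tends to zero uniformly, while $L^b$ is bounded away from zero by (3.3).

On $\Omega'$, (3.3) and (3.5) give

$$\sup_bL^b\lesssim1,\qquad|\{B>b\}|\le\ell^2L^b\quad(b\ge0). \tag{3.7}$$

(ii) Both sets in the lemma are empty if $a>2\ell$. For $0\le a\le2\ell$, put $b=\eta\lfloor a/\eta\rfloor$ and $D=D(a,\eta)$. There are polynomially many values of $b$. Note that $|\alpha-B|\le\eta$ by (3.1).

Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be the successive times at which a path reaches $b+3\eta$ and $b-3\eta$ alternately. For $W$, the local time at $b$ accumulated in $[\sigma_k,\sigma_{k+1}]$ is stochastically at most exponential with mean $6\eta$. Except with negligible probability, it is at most $\ell^2\eta$ for all $k\le n$.

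Transfer this to the first half of $B$. By (3.2), fewer than $n$ of the $\sigma_k$ fall in that half. At most $D+1$ of them lie in $[3\varepsilon,1/2]$, so this interval carries local time at most $(D+2)\ell^2\eta$ at $b$. The same holds for $[1/2,1-3\varepsilon]$ by time reversal. By (3.6),

$$L^b\lesssim\eta(D+1). \tag{3.8}$$

Now (2.4) follows, since (3.7) gives

$$|\{\alpha>a-2\eta\}|\le|\{B>b-3\eta\}|\lesssim L^b+\eta .$$

(iii) Call a power of 2 in $[\eta,1/2]$ a *scale*. There are at most $\ell$ scales. Given $b$, let $x$ be the smallest scale with $x\ge L^b$, or $x=1/2$ if there is none. By (3.7),

$$L^b\lesssim x\le2\max(L^b,\eta). \tag{3.9}$$

Put $y=\sup\{L^{b'}:|b'-b|\le3\ell x\}$. For these $b'$ we have $|\tau(b')-\tau(b)|\le3\ell xy$. Thus (3.3) and (3.5) give

$$y\le L^b+2\ell(3\ell xy+1/n)^{1/2}.$$

It follows that $y\le\ell^{C_1}x$ for an absolute constant $C_1$.

Partition $[0,1]$ into intervals $J$ of length $x^2$, with left endpoints $t_J$. Call $J$ *visited* if $|B-b|\le4\eta$ somewhere on $J$. By (3.2), $|B-b|\le3\ell x$ throughout a visited interval. The total time spent in this strip is at most $6\ell xy\lesssim x^2$. Hence the number of visited intervals is $\lesssim1$, and each of them satisfies

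$$L^{B(t_J)}\le\ell^{C_1}x. \tag{3.10}$$

(iv) For any scale $x$, call an interval $J$ of its partition *heavy* if $|\Gamma\cap J|>p^{1/2}x^2$. The heavy intervals are nonrandom, and there are at most $p^{1/2}x^{-2}$ of them. By (3.4), the probability that some heavy interval of some scale satisfies (3.10) is at most $\ell^{2C_1+1}p^{1/2}$. Outside this event no visited interval is heavy, whatever the level $b$.

For a nonrandom set $G$, let $Z=\int_G1\{|W(t)-b|\le4\eta\}\,dt$. For every $t_0\ge0$,

$$\int_{G\cap(t_0,\infty)}\frac{8\eta}{\{2\pi(t-t_0)\}^{1/2}}\,dt\le7\eta|G|^{1/2}.$$

The Markov property then gives $EZ^k\le k!\,(7\eta|G|^{1/2})^k$, and so

$$P\{Z>\ell^2\eta|G|^{1/2}\}\le2\exp(-\ell^2/14).$$

Apply this to $G=\Gamma\cap J$ for all $b$, all scales and all $J$. Each $J$ lies in one half of $[0,1]$, so the bound transfers to $B$ and the exceptional probability is negligible. Summing over the visited intervals, we obtain

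$$|\{t\in\Gamma:|B(t)-b|\le4\eta\}|\lesssim\eta\,p^{1/4}x .$$

This set contains the set in (2.5), and $x\lesssim\eta(D+1)$ by (3.8) and (3.9). This proves (2.5). For $-\alpha$, use $-B$. □

PROOF OF LEMMA 2.3. We work on the event of Lemma 2.1. Since $F=VF_n+n^{-1/2}(R-e)$,

$$\Big|F(J)-\int_J\hat f\Big|\le n^{-1/2}\big[\ell^3(|J|+1/n)^{1/2}+\ell^{3/2}\{F(J)+1/n\}^{1/2}\big].$$

Solving for $F(J)$ and using $\hat f\le\ell$ gives the upper bound in (a). If $|J|\ge h$, the right side is then $\lesssim|J|(nh)^{-1/2}\le|J|n^{-1/4}$. Since $\hat f\ge1/\ell$, the lower bound follows.

Part (a) and Lemma 2.1(a) bound the increments of $e$, and (C3) then bounds those of $z=e-R$. Also

$$(Ve)'(x)=H^{-1}\int v'(t)\{e(x-Ht)-e(x)\}\,dt,$$

which completes (b).

For $x\in S$, the interval $[x-h,x+h]$ has mass at least $h/\ell\ge n^{-1/2}$. By Lemma 2.1(b), it contains a point where $|e-a|\gtrsim h^{1/2}$. By (b), $|e-a|$ keeps half of that value on a subinterval of length $\gtrsim h$. This proves (c).

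For (d), put $\xi_i=R_i-r=\sqrt n(1-V)(F^{(i)}-F)$. Then

$$T-\int_{S_1}r^2=\int_{S_1}r\xi_1+\int_{S_1}R_1\xi_2 .$$

For a fixed bounded function $\zeta$ on $S_1$,

$$\int_{S_1}\zeta\xi_i=\frac{\sqrt n}{n_i}\sum_j\{k(X_j)-Ek(X_j)\},\qquad k(y)=\int_{S_1}\zeta\cdot(1-V)1_{[y,\infty)}\,dx,$$

where the sum runs over the $i$th half of the sample. The function $(1-V)1_{[y,\infty)}$ is bounded by $3\ell$ and vanishes outside $[y-H,y+H]$. Hence $|k|\le6\ell H\sup|\zeta|$, and Hoeffding's inequality gives

$$P\Big\{\Big|\int_{S_1}\zeta\xi_i\Big|>\ell^2H\sup|\zeta|\Big\}\le2\exp(-\ell^2/216).$$

Use this with $\zeta=r$ and $i=1$, and conditionally on the first half with $\zeta=R_1$ and $i=2$. Define $\Omega$ by removing these events, for all candidates, from the event of Lemma 2.1.

On $S_1$, the increment bounds give $|(1-V)e|+|\xi_1|\lesssim H^{1/2}$. Since $r=R-(1-V)e$, (C3) gives $|r|+|R_1|\lesssim H^{1/2}$. Therefore, by (2.1),

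$$\Big|T-\int_{S_1}r^2\Big|\lesssim H^{3/2}\le h\lambda^{-9/2}.$$

This proves (d) for large $\kappa$. □

PROOF OF LEMMA 2.4. By (2.3) and Lemma 2.3(b), $|r(x)-r(y)|\lesssim d(x,y)$ for $x,y\in S_1$ with $|x-y|\le H$. If $I$ is bad, then $|r|>\frac12(h/\lambda)^{1/2}$ on an interval of length $\gtrsim h/\lambda$ within distance $3h$ of $I$. The integral of $r^2$ over that neighbourhood is thus $\gtrsim h^2\lambda^{-2}$.

These neighbourhoods lie in $S_1$ and have bounded overlap. By (C4) and Lemma 2.3(d), $\int_{S_1}r^2\le2h\lambda^{-4}$. Hence there are $\lesssim\lambda^{-2}h^{-1}$ bad cells. Each has mass $\lesssim h$, so $|\Gamma|\lesssim\lambda^{-2}$, and $|\Gamma|\le1/\lambda$ for large $\kappa$.

For a good cell, $z=Ve-r$ gives $\operatorname{osc}_{I^*}z\lesssim hH^{-1/2}+(h/\lambda)^{1/2}=2(h/\lambda)^{1/2}$. □

PROOF OF LEMMA 2.5.

(i) By (C1), Lemma 2.1(a) and Lemma 2.3(a),

$$F(x_-+h)<3\varepsilon,\qquad F(x_+-h)>1-3\varepsilon. \tag{3.11}$$

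So $|e|\le\delta$ outside $S$ and on the two end cells of $S$.

Call a cell $I$ *high* if $e>a-\eta$ somewhere on $I^*$. Then $e>a-2\eta$ on all of $I$, so there are $\lesssim\mu/h$ high cells. If $I$ is not high, then $\varphi(e)$ vanishes on $I^*$, and $\varphi(\hat e)$ and $\varphi(\tilde e)$ vanish on $I$.

We call a term *minor* if its absolute value is $\lesssim h\mu/\lambda$. If an end cell is high, then $a-2\eta<\delta$, and Lemma 2.1(c) gives $\mu\ge1/\ell$. Since $h^{1/2}\le1/\lambda$, a contribution $\lesssim h^{3/2}$ from a high end cell is minor.

We may now simplify the left side of (2.7). Replacing $(1-\gamma)e$ by $e$ changes it by at most $\gamma\ell^2\mu$, which is minor. After this replacement the integrand vanishes outside $S$. Replacing $\tilde e$ by $\hat e$ on $S$ affects only high end cells, by $\lesssim h^{3/2}$, which is again minor. It remains to bound from below

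$$\int_S\psi\,dF,\qquad\psi=\{\varphi(e)-\varphi(\hat e)\}\,q(F).$$

(ii) We have $dF=\hat f\,dx-n^{-1/2}dz$. We show that the second part is minor, by the dyadic argument of Young (1936).

On a cell $I$, $|\psi|\lesssim h^{1/2}$, and the increments of $\psi$ and $z$ are $\lesssim d(x,y)$. This follows from (2.3), (2.6), (C3) and Lemma 2.3. The function $z$ is continuous, with total variation on $I$ at most $\sqrt n\{\ell h+F(I)\}\lesssim\sqrt n\,h$.

Let $s_k$ be the left-endpoint Riemann–Stieltjes sum for $\int_I\psi\,dz$ with $2^k$ equal parts. Let $k_0\lesssim1$ be the first $k$ with $2^{-k}h\le1/n$. Then $|s_0|\lesssim h$. For $k<k_0$, the difference $s_{k+1}-s_k$ is a sum of $2^k$ products of an increment of $\psi$ and an increment of $z$. Each product is $\lesssim2^{-k}h$, so $|s_{k+1}-s_k|\lesssim h$. Finally,

$$\Big|\int_I\psi\,dz-s_{k_0}\Big|\lesssim n^{-1/2}\cdot\sqrt n\,h=h .$$

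Thus $|\int_I\psi\,dz|\lesssim h$. Only high cells contribute, so by (2.1),

$$n^{-1/2}\Big|\int_S\psi\,dz\Big|\lesssim\mu n^{-1/2}\le h\mu/\lambda .$$

(iii) Put $w=\hat f\,q(F)1_S$. Then $\ell^{-2}\le w\le\ell^2$ on $S$. By (C2) and Lemma 2.3(a),

$$|w(x)-w(y)|\lesssim h^{1/2}/\lambda\qquad(x,y\in S,\ |x-y|\le h). \tag{3.12}$$

If $g_1$ has bounded support, the symmetry of $U$ gives

$$\int g_1\,(1-U)g_2\,dx=\frac1{4h}\iint_{|x-y|\le h}\{g_1(x)-g_1(y)\}\{g_2(x)-g_2(y)\}\,dx\,dy\equiv\mathcal E(g_1,g_2).$$

By convexity and (2.3), $\varphi(Ue)-\varphi(\hat e)\ge-1\{\hat e>a\}(1-U)z$. Therefore

$$\begin{aligned}\int_S\psi\hat f\,dx&\ge\int w\{U\varphi(e)-\varphi(Ue)\}\,dx+\mathcal E(w,\varphi(e))-\mathcal E(w1\{\hat e>a\},z)\\&\equiv I_1+I_2-I_3 .\end{aligned}$$

The integrand of $I_1$ is $\frac12w\,(U|e-a|-|Ue-a|)$, which is nonnegative. By (2.6), $Ue$ is Lipschitz on each cell with constant $\eta/(8h)$. So each of the $N$ cells contains an interval of length $\gtrsim h$ on which $|Ue-a|\le3\rho/4$. Since $U|e-a|\ge\rho$, we get $I_1\gtrsim h^{3/2}N$.

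In $I_2$, a pair $(x,y)$ contributes only if one of its points lies in a high cell. If both points lie in $S$, the integrand is $\lesssim h/\lambda$ in absolute value by (3.12), and the total is minor. If only one lies in $S$, it lies in a high end cell, and the total is $\lesssim h^{3/2}$. Thus $I_2$ is minor.

The same two estimates dispose of the pairs in $I_3$ that have one point outside $S$, or have $\hat e>a$ at both points. The other contributing pairs lie in $S$ and have $\hat e>a$ at exactly one point. Since $\hat e$ is continuous, $\hat e(x_0)=a$ at some $x_0$ between the two points. Assign the pair to the cell $I$ containing $x_0$. Both points lie in $I^*$, so the pairs assigned to $I$ contribute $\lesssim h\operatorname{osc}_{I^*}z$. There are two cases.

- If $I$ is good, Lemma 2.4 gives $|Ue(x_0)-a|=|(1-U)z(x_0)|\le\rho/2$ for large $\kappa$. So $I$ is counted by $N$, and it contributes $\lesssim h^{3/2}\lambda^{-1/2}$.
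- If $I$ is bad, (2.6) gives $|e(x_0)-a|\le\eta$. So $I$ is counted by $N'$, and it contributes $\lesssim h^{3/2}$.

This proves (2.7).

(iv) Take $t_0<\cdots<t_k$ as in the definition of $D(a,\eta)$. By (3.11), there are $x_0<\cdots<x_k$ in $S$ with $F(x_i)=t_i$. Since $|Ue-e|\le\eta/4$, there are $y_i\in(x_{i-1},x_i)$ with $Ue(y_i)=a$. If $y_i$ and $y_{i+1}$ were in the same cell, that cell would contain $x_i$, and (2.6) would give $|e(x_i)-a|\le\eta/4$, a contradiction. So the $y_i$ lie in distinct cells and $D(a,\eta)\le N$.

Finally suppose $N=N'=0$. By Lemma 2.1(c) and (3.11), $e$ takes values below $-2\delta$ and above $2\delta$ in $S$. Since $Ue$ is continuous and $a\ge0$, it follows that $Ue<a-\rho/2$ on all of $S$, and that $a>2\delta-\eta/4$. We then have the following bounds.

- Outside $S$ and on the end cells, $\tilde e\le\delta+\eta/4<a$.
- On any other good cell, $\tilde e=\hat e\le Ue+\rho/2<a$.
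- On any other bad cell, $e<a+\eta/4$ and $|e-a|>\eta$. Hence $e<a-\eta$ and $\tilde e<a$.

Every estimate used is unchanged when all the errors change sign, which gives the last assertion. □

PROOF OF LEMMA 2.6. Put $\Lambda=(8/\varepsilon)^M=\ell^{o(1)}$ and $J=[F^{-1}(\varepsilon/8),F^{-1}(1-\varepsilon/8)]$. On $J$, the quantities $|x|$, $1/f$ and $\|f\|_{C^s}$ are at most $\Lambda$.

Let $x_-$ and $x_+$ be the smallest and largest points of $\ell^{-1}\mathbb Z$ in $[F^{-1}(\varepsilon/4),F^{-1}(1-\varepsilon/4)]$. Let $h$ be the largest power of 2 not exceeding $\lambda^{-5}n^{-1/(2s+1)}$. Since $s>1/2$, this defines a candidate for large $n$. The distance from $S$ to the complement of $J$ is at least $\varepsilon/(8\Lambda)>3H$. The mass of $S$ is at least $1-\varepsilon/2-2\Lambda/\ell$, so (C1) follows from Lemma 2.1(a).

We have $\sqrt nH^{s+1/2}\le\lambda^{-4}$. Once $m_n\ge s+1$, Taylor's formula gives on $S_2$

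$$|r|\lesssim\sqrt nH^{s+1}\le\lambda^{-4}H^{1/2},\qquad|r'|\lesssim\sqrt nH^s\le\lambda^{-4}H^{-1/2}. \tag{3.13}$$

Together these imply $|r(x)-r(y)|\lesssim\lambda^{-4}|x-y|^{1/2}$.

The increments of $e$ on $J$ are at most $\ell^{3/2}\Lambda^{1/2}d(x,y)$, and $\int|v|\le2\ell$. So on $S_2$ the function $(1-V)e$ is $o(\ell^3)H^{1/2}$, and its increments are $o(\ell^3)d(x,y)$. Since $R=(1-V)e+r$, (C3) holds for large $\kappa$.

Next, $\hat f=Vf+n^{-1/2}(Ve)'$. Using (3.13) and differentiating the kernel, we obtain on $S_2$

$$|\hat f-f|\lesssim(nH)^{-1/2},\qquad h^{1/2}|\hat f'|\lesssim H^{\min(s,1)-1/2}+n^{-1/2}H^{-1}.$$

Because $s>1/2$, both bounds decrease like a power of $n$. As $1/\Lambda\le f\le\Lambda$, (C2) holds for large $n$.

Finally, (3.13) gives $\int_{S_1}r^2\lesssim h\lambda^{-7}$. Lemma 2.3(d) then yields (C4) for large $\kappa$. □

PROOF OF LEMMA 2.7. Constants here depend only on $s$. Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be periodized compactly supported wavelets of smoothness greater than $s$. Together with the constant 1, they form an orthonormal basis of $L^2[0,1]$ (Daubechies (1992), Section 9.3). Put $\Psi_{jk}(t)=\int_0^t\psi_{jk}$. Then

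$$\sum_{j,k}\Psi_{jk}(t)^2=t(1-t),\qquad\sum_k\Psi_{jk}(t)^2\le C2^{-j}. \tag{3.14}$$

The first relation is Parseval's identity. The second holds because $|\Psi_{jk}|\le C2^{-j/2}$, and $\Psi_{jk}(t)=0$ unless the support of $\psi_{jk}$ on the circle contains $0$ or $t$.

Choose $J$ with $2^J\le1/u<2^{J+1}$, and put

$$f_\theta=1+\sum_{j\le J}\sum_k\theta_{jk}\psi_{jk},\qquad a_j=c_0n^{-1/2}2^{(J-j)s}.$$

Let the $\theta_{jk}/a_j$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density is log-concave and has Fisher information $\pi^2$. Since $s>1/2$,

$$\|f_\theta-1\|_{C^s}\le C\sum_{j\le J}a_j2^{j(s+1/2)}\le C'c_0,\qquad\sup|f_\theta-1|\le C\sum_{j\le J}a_j2^{j/2}\le C'c_0u^{1/2}.$$

Fix $c_0$ with $C'c_0\le1/4$. Then $F_\theta\in\mathcal G_s$. Since $Ef_\theta=1$ and $1/f=2-f+(f-1)^2/f$, we also have $E(1/f_\theta)\le1+u$.

Now $F_\theta(t)=t+\sum\theta_{jk}\Psi_{jk}(t)$. For any vector $(b_{jk})$, the van Trees inequality (Gill and Levit (1995)) gives

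$$E\{\bar F(t)-F_\theta(t)\}^2\ge\frac{\{\sum b_{jk}\Psi_{jk}(t)\}^2}{nE\int_0^1(\sum b_{jk}\psi_{jk})^2/f_\theta+\pi^2\sum b_{jk}^2/a_j^2}.$$

The denominator is at most $\sum b_{jk}^2\{n(1+u)+\pi^2/a_j^2\}$. Optimizing over $(b_{jk})$ and using $1/(1+x)\ge1-x$, we get

$$E\{\bar F(t)-F_\theta(t)\}^2\ge\frac1n\sum_{j\le J}\sum_k\Psi_{jk}(t)^2\{1-u-\pi^2c_0^{-2}4^{-(J-j)s}\}\ge\frac{t(1-t)-Cu}{n}.$$

The last step uses (3.14) and $s>1/2$. On the other hand,

$$E\{F_n(t)-F_\theta(t)\}^2=\frac1nE[F_\theta(t)\{1-F_\theta(t)\}]\le\frac{t(1-t)}n .$$

Since $\bar F$ is the posterior mean, the difference of these two risks equals $E\{F_n(t)-\bar F(t)\}^2$. Integration over $t$ completes the proof. □
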